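# PlaceCert: How Many Masks Does a Post-deployment Patch Certificate Need to Be Sound at Almost All Placements?

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-deployment certificate asserts that the label returned for a possibly patched input is also the label of its unseen benign source. MRCert issues one for every one-patch version of a sample whose prediction survives four masks. Extending its argument to $t$ patches takes $4t$ masks. We determine how far this number can fall.

We still require certificates to be issued under every attack on such samples. However, on each image we allow a $\delta$ fraction of the patch placements at which a wrong certificate can be forged. For fixed $0<\delta\le0.1$ and images that are wide enough relative to the masks, the optimal number of masks over all defenders is
$$3t+\sqrt t\,\Phi^{-1}(1-\delta)+O(\log t),$$
where $\Phi$ is the standard normal distribution function. On such images it is exactly $4t$ once $\delta<2^{-t-1}$. Our defender PlaceCert attains both bounds.

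For one patch, the saving is in forward passes instead. With $n$ equally loaded masks and $(\ln n)/n\le\delta\le0.01$, it takes $O(n^2\delta^{-1}\log(1/\delta))$ passes, whereas MRCert's tests range over $\Theta(n^4)$ masked images. This is optimal for deterministic black-box defenders when the patches and masks are disjoint cells.

## 1 Introduction

An adversarial patch overwrites a small region of an image to change a classifier's prediction [Brown et al., 2017]. Masking-based defenders hide candidate regions and compare the resulting predictions. PatchCleanser and PatchCURE recover the label under one patch whenever the prediction on the benign sample survives every pair of masks [Xiang et al., 2022; 2024].

After deployment, the defender sees only the input, which may already be patched. It needs a certificate that can be issued on that input and that speaks about the benign source [Yatsura et al., 2023]. MRCert provides one by masking [Zhou et al., 2026], at the price of doubling the number of masks. With 32-pixel patches on ImageNet, its authors report that 53.4% of the samples are correct and pass the two-mask test, but only 15.6% are correct and pass the four-mask test.

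A minimum-distance argument shows that the doubling is necessary if no certificate may ever be wrong. That argument exhibits only one bad placement of the patches. It leaves open whether the extra masks guard against rare placements or typical ones. The distinction matters when an attacker controls what a patch shows but has limited control over where it lands, as in the random-location model of Brown et al.

We answer this question. For $t$ patches, one of the two extra groups of $t$ masks guards against typical placements and cannot be removed. Almost all of the other group guards only against rare ones.

This paper makes two contributions.

1. We construct PlaceCert and prove a lower bound for every defender, including those with full knowledge of the classifier. On sufficiently wide images the two agree to within $O(\log t)$ masks, both for fixed $\delta\le0.1$ and for exponentially small $\delta$.
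2. For one patch, we give a sparse variant whose cost, for fixed $\delta$, has the same order as PatchCleanser's pre-deployment certificate. We prove a matching lower bound for disjoint cells.

For $\delta>0$, our guarantee is weaker than MRCert's against an attacker who chooses the placement freely. The same weakening makes our lower bounds stronger.

## 2 Preliminaries

We use the following notation.

- $f$: a base classifier, with a finite label set containing $0$ and $1$.
- $g$, $c$: a label recovery function and a certification function.
- $\mathbb P$: a finite set of patch regions.
- $\mathbb M$: a covering set of $n$ masks.
- $m(P)$: a fixed mask that hides the region $P$.
- $x\odot S$: the *mutant* of $x$ in which all pixels hidden by the masks in $S\subseteq\mathbb M$ are set to $0$. Its *order* is $|S|$.
- $\Phi$, $\varphi$: the standard normal distribution function and density.

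Pixels can take at least three nonzero values, which we call $1,2,3$.

### 2.1 Patch Attacks and Masking

A *placement* is a tuple $I\in\mathbb P^t$. Let $\mu$ be the uniform measure on placements, and let $m(I)$ be the set of masks assigned to the regions of $I$. The set $\mathbb A_I(x)$ contains all images that agree with $x$ outside those regions. Thus
$$x'\in\mathbb A_I(x)\ \Longrightarrow\ x'\odot m(I)=x\odot m(I).$$
Let $\mathbb A^s(x)$ contain all versions of $x$ with at most $s$ patches.

A sample $x$ is **$K$-consistent** if $f(x\odot S)=f(x)$ whenever $|S|\le K$.

### 2.2 Post-deployment Robustness Certificate

A *defender* is any rule that assigns a pair $\langle g,c\rangle$ to each $f$. Fix integers $s\ge0$ and $t\ge1$. Certificates must be issued under $s$ patches and be trustworthy against $t$ patches.

A defender is **$K$-complete** if, for every $f$ and every $K$-consistent $x$,
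$$c(x')=\textit{True}\quad\text{and}\quad g(x')=f(x)\qquad\text{for all }x'\in\mathbb A^s(x).$$

A placement $I$ is **forgeable at $z$** if some $z'\in\mathbb A_I(z)$ has $c(z')=\textit{True}$ and $g(z')\ne g(z)$. A defender is **$\delta$-sound** if, for every $f$ and every image $z$, the placements forgeable at $z$ have measure at most $\delta$.

Only the placement is averaged. The classifier, the image and the patch contents are worst-case. On any data distribution, an attacker with a uniformly random placement therefore obtains a certified wrong label with probability at most the clean error of $g$ plus $\delta$.

Round-trip certification is the case $s=t$, $\delta=0$. With the certificate of its Theorem 1, MRCert is $4$-complete and $0$-sound for $s=t=1$.

Let $K^*(s,t,\delta)$ be the least $K$ for which a $K$-complete, $\delta$-sound defender exists. Throughout, we write
$$K=2s+t+d-1 .$$

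## 3 Motivation and Challenges

For one patch, MRCert's fourth mask is needed even for a linear classifier and a typical placement.

**Property 1.** *Let $s=t=1$. Let the patches and masks be the single pixels of an image with an even number $n\ge4$ of pixels, and let $f$ be the sign of the pixel sum. Every $3$-complete defender has an image at which at least half of the placements are forgeable.*

*Proof.* Let $z$ be $-1$ on its left half and $+1$ on its right half. Flipping two left pixels gives sum $4$, so the resulting image is $3$-consistent with label $+$. Undoing one flip is a patch on that image. Hence flipping any one left pixel of $z$ gives an input certified as $+$. Likewise, flipping any one right pixel gives an input certified as $-$. One of these labels differs from $g(z)$. ∎

The same construction against $4t-1$ masks needs all $t$ patches to land on one side, which happens with probability $2^{-t}$. This suggests that masks can be saved when $t$ is large.

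There are two challenges. We must show that no classifier is substantially worse than one that compares the two halves of the image. We must also control classifiers that spread the forgeable placements over many labels.

## 4 Methodology

### 4.1 Overview of PlaceCert

PlaceCert keeps the form of MRCert's certificate and uses fewer masks. A patched sample may then obtain different certified labels from different placements. The recovery function computes which label each placement could obtain and takes a vote. Placements that obtain different labels must be far apart, and an isoperimetric inequality shows that few placements lose the vote.

### 4.2 Placement-Voting Label Recovery Function

Let $d\ge1$. A set $S\subseteq\mathbb M$ with $|S|\le t$ **exposes** the label $a$ at an image $u$ if
$$\exists J\subseteq\mathbb M,\ |J|\le s,\quad \forall T\supseteq S,\ |T|\le K-s:\qquad f\big(u\odot(J\cup T)\big)=a .$$
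Let $E_a(u)$ be the set of placements $I$ for which $m(I)$ exposes $a$ at $u$. PlaceCert is defined by
$$c(u):=[\,\emptyset\text{ exposes some label at }u\,],$$
$$g(u):=\begin{cases}\arg\max_a\mu(E_a(u)),&\text{if some }E_a(u)\text{ is nonempty},\\ f(u),&\text{otherwise}.\end{cases}$$
Ties are broken in a fixed order. Only mutants of order at most $K$ are evaluated. For $s=t=1$ and $K=4$, the function $c$ is exactly the certificate in MRCert's Theorem 1.

The **excess** of a collection of disjoint families is their total measure minus the measure of the largest family.

**Lemma 1 (Certification by placement voting).**

(a) *If $I\in E_a(u)$, $I'\in E_b(u)$ and $a\ne b$, then $|m(I)\cup m(I')|\ge t+d$. In particular, the families $E_a(u)$ are disjoint.*

(b) *PlaceCert is $K$-complete. It also certifies every $(K-s)$-consistent input.*

(c) *The placements forgeable at $z$ have measure at most the excess of $(E_a(z))_a$.*

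(d) *If $z$ is $(s+t)$-consistent, then $g(z)=f(z)$ and no placement is forgeable at $z$.*

For $s=t=1$, part (d) includes the condition under which MRCert's first case preserves the base prediction. For all $s$ and $t$, it confines possible forgeries to samples that fail the $(s+t)$-mask test.

### 4.3 Post-deployment Certification with Fewer Masks

**Theorem 1 (Soundness).** *For every $\mathbb P$, every covering mask set and every $d\ge1$, PlaceCert is $\delta$-sound with*
$$\delta=2\sqrt{\binom{2t}{t+d}\Big/\binom{2t}{t}}\ \le\ 2e^{-d^2/(2t+1)} .$$
*Moreover, there is an absolute constant $C$ such that, if $t\ge20$ and*
$$\kappa:=\frac{d-4C\ln t}{\sqrt t}\ge\sqrt{\pi/2},$$
*then PlaceCert is $(\Phi(-\kappa)+10/t)$-sound.*

The binomial expression vanishes at $d=t+1$, so $2s+2t$ masks give $0$-soundness. This is the count in the multi-patch extension outlined by Zhou et al.

*Idea of proof.* By Lemma 1(a), we must bound the excess of families of $t$-sets at mutual distance at least $d$. Compression turns two such families into families of lattice paths that separate by $d$ at some point. Reflection gives the first bound. Approximating the paths by Brownian bridges and applying Gaussian isoperimetry gives the second.

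### 4.4 Sparse Certification for One Patch

Now let $s=t=1$. Call the masks *equally loaded* if $m$ assigns the same number of regions to each mask.

We use an elimination routine $\mathrm{Rec}(u)$, in the spirit of PatchCleanser's linear-time inference [Xiang et al., 2022, Appendix B].

1. Evaluate all first-order mutants of $u$, and keep all masks as candidates.
2. While two candidates $i,j$ have different first-order labels, evaluate $f(u\odot\{i,j\})$. Discard one of the two whose first-order label differs from this answer.
3. Return the common label of the remaining candidates.

All choices follow a fixed order. The routine makes at most $2n$ evaluations. If some mask $j$ satisfies $f(u\odot\{j,k\})=a$ for all $k$, then $j$ is never discarded, so $\mathrm{Rec}(u)=a$.

Let $G$ be a graph on $\mathbb M$ with a loop at every vertex. We regard its edges as sets of one or two masks. A mask $i$ **vouches for** $a$ at $u$ if both of the following hold:

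- $\mathrm{Rec}(u\odot e)=a$ for every edge $e\ni i$;
- $f(u\odot\{i,j\})=a$ for at least one $j$.

The sparse variant certifies $u$ when all masks vouch for the same label. It returns the label vouched for by the most masks, with a fixed tie order, or $f(u)$ if no mask vouches for any label.

**Theorem 2 (Sparse certification).** *Let $s=t=1$, let the $n\ge3$ masks be equally loaded, and let $(\ln n)/n\le\delta\le0.01$. For a suitable $G$, the sparse variant is $4$-complete and $\delta$-sound. It makes $O(n^2\delta^{-1}\log(1/\delta))$ evaluations on every input. It also satisfies the conclusion of Lemma 1(d) on every $2$-consistent sample.*

## 5 Evaluation

Our evaluation is analytical. We compare the two constructions with the best possible defender.

### 5.1 RQ1: How many masks does any defender need?

Let $\mathbb P$ consist of all $p\times p$ squares in an image of width $w$, and put $W=w-p+1$. Suppose that every mask lies within $\omega$ consecutive columns. This covers both square masks and column masks. Put
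$$\gamma=\frac{4(2s+t)\,\omega}{W}.$$

**Theorem 3 (Lower bound on masks).** *Suppose $\gamma<1$. Every $K$-complete, $\delta$-sound defender satisfies*
$$\delta\ \ge\ (1-\gamma)^t\cdot\begin{cases}1,&d\le0,\\[2pt] \Pr\!\big[\mathrm{Bin}(t,\tfrac12)\ge\tfrac{t+d}2\big],&1\le d\le t.\end{cases}$$
*This holds even if the defender knows $f$ and has unlimited computation.*

Thus, when $t\gamma$ is small, fewer than $2s+t$ masks leave almost every placement forgeable on some image. Above that threshold, Theorems 1 and 3 meet. Let $H$ be the binary entropy function.

**Corollary 1 (Optimal number of masks).** *In the geometry above, suppose $W\ge8t^2(2s+t)\omega$.*

(a) *For fixed $0<\delta\le0.1$, as $t\to\infty$,*
$$K^*(s,t,\delta)=2s+t+\sqrt t\,\Phi^{-1}(1-\delta)+O(\log t).$$

(b) *For fixed $0<\beta<1$, let $\theta\in(0,1)$ solve $1-H\big(\frac{1+\theta}2\big)=\beta$. As $t\to\infty$,*
$$K^*(s,t,2^{-\beta t})=2s+(1+\theta)t+O(\log t).$$

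(c) *For every $t$ and every $\delta<2^{-t-1}$, we have $K^*(s,t,\delta)=2s+2t$.*

*The implied constants depend only on $\delta$ or $\beta$, and not on the number of labels.*

### 5.2 RQ2: How many forward passes does one patch need?

**Theorem 4 (Lower bound on evaluations).** *Let $s=t=1$, and let the patch regions and the masks be the same $n\ge3$ disjoint cells. Let $(\ln n)/n\le\delta\le0.01$. Consider a deterministic $4$-complete, $\delta$-sound defender that accesses $f$ only through label queries, chosen adaptively and on arbitrary images. In the worst case it needs*
$$\Omega\big(n^2\delta^{-1}\log(1/\delta)\big)$$
*queries to compute its label and verdict on an input.*

### 5.3 Summary and Discussion

The following table gives the number of masks for $t$ patches on wide images. The second row assumes fixed $0<\delta\le0.1$ and omits an $O(\log t)$ term.

| Soundness | Certificates on unpatched inputs ($s=0$) | Round trip ($s=t$) |
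|---|---|---|
| All placements | $2t$ | $4t$ |
| All but a $\delta$ fraction | $t+\sqrt t\,\Phi^{-1}(1-\delta)$ | $3t+\sqrt t\,\Phi^{-1}(1-\delta)$ |

For example, with $s=t=100$ and $\delta=0.01$, Theorem 1 needs 332 masks instead of 400.

Corollary 1(b) measures the cost of giving the attacker some control over location. Suppose each placement has at most $2^{\beta t}$ times its uniform probability. Then a $\delta$-sound defender is fooled with probability at most $2^{\beta t}\delta$. A linear number of masks can be saved for every fixed $\beta<1$. This saving vanishes at one bit of control per patch, which is enough to choose a half of the image.

The results have three limits. First, masks are saved only for several patches, and PlaceCert still evaluates $n^{O(K)}$ mutants. Second, the saving in Theorem 2 is asymptotic in $n$. Third, the large masks in MRCert's 224-pixel experiments do not meet the width assumption of Theorem 3. We ran no experiments and claim no measured gain in accuracy.

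## 6 Related Work

Certified recovery has been obtained by smoothing [Levine and Feizi, 2020] and by masking [Xiang et al., 2022; 2024]. Yatsura et al. [2023] introduced the post-deployment certificate used here. MRCert [Zhou et al., 2026] is the closest work, and our certification function is taken from its design. It argues that its own cases need their masks, but gives no lower bound for other defenders.

Lyu et al. [2025] bound the size of a mask set that covers each patch position several times, which is a different quantity from the number of simultaneous masks. Zargarbashi et al. [2026] reduce certification cost through proxy certificates with marginal guarantees. Our relaxation is over placements and holds for each image separately. We know of no earlier tight bounds for such post-deployment certificates.

Our tools are classical. Concentration of measure has been used to show that adversarial examples exist [Mahloujifar et al., 2019], while here it limits forgeries. Christofides et al. [2013] prove a vertex-isoperimetric inequality for $t$-sets that is sharp up to a constant factor, as witnessed by the same split into halves that we use. We need the sharp Gaussian constant for many families at once and derive it in the appendix.

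Lemma 2 is a standard shifting argument [Frankl, 1987], and the path count in Lemma 3(a) is that of Gnedenko and Korolyuk [1951]. The graph in Theorem 2 is an expanding graph in the sense of Pippenger [1987]. The factor $\delta^{-1}\log(1/\delta)$ is familiar from bounds for dispersers [Radhakrishnan and Ta-Shma, 2000].

## 7 Conclusion

On sufficiently wide images, round-trip certification against $t$ patches needs $4t$ masks if every placement must be safe. It needs $3t+\Theta(\sqrt t)$ masks if a small fixed fraction may be forgeable, and no defender does better. For one patch, the fourth mask remains necessary, but the same relaxation makes the number of forward passes quadratic in the number of equally loaded masks.

---

# Supplementary Document

## A Formal Proof

Besides Stirling's formula and the Berry–Esseen theorem, we use three published results.

**(F1)** [Komlós et al., 1975]. There is an absolute constant $C$ with the following property. For every $t\ge2$, independent uniform variables $U_1,\dots,U_t$ on $[0,1]$ can be coupled with a Brownian bridge $\mathcal B$ so that, with probability at least $1-t^{-2}$,
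$$\sup_{0\le y\le1}\big|\#\{k:U_k\le y\}-ty-\sqrt t\,\mathcal B(y)\big|\le C\ln t .$$

**(F2)** [Sudakov and Tsirelson, 1974; Borell, 1975]. If a Borel set in $\mathbb R^N$ has standard Gaussian measure $u$, then its open $\rho$-neighborhood has measure at least
$$\psi_\rho(u):=\Phi\big(\Phi^{-1}(u)+\rho\big).$$

**(F3)** [Sampford, 1953]. The function $\lambda(y)=\varphi(y)/\Phi(-y)$ is increasing and convex. Direct calculation gives $\lambda(0)=\sqrt{2/\pi}$ and $\lambda'(0)=2/\pi$.

We also use one elementary observation.

**Balancing.** Any disjoint families can be divided into two groups so that their excess is at most twice the measure of the lighter group. Indeed, add the families one at a time to the currently lighter group. The final measures $\alpha_1\ge\alpha_2$ differ by at most the largest family's measure $u$. Hence the excess $\alpha_1+\alpha_2-u$ is at most $2\alpha_2$.

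### A.1 Proof of Lemma 1

(a) Let $J,J'$ be the witnesses for $I,I'$, and put $U=m(I)\cup m(I')$. Suppose $|U|\le t+d-1$. Then $U\cup J'$ and $U\cup J$ both have at most $s+t+d-1=K-s$ elements. Use the first as $T$ for $I$, and the second as $T$ for $I'$. The mutant $u\odot(U\cup J\cup J')$ then has both labels $a$ and $b$, a contradiction. Disjointness follows because $|m(I)|\le t<t+d$.

(b) If $\emptyset$ exposes $a$ at $u$, then so does every $m(I)$. By (a), no placement exposes another label. Therefore
$$\emptyset\text{ exposes }a\text{ at }u\ \Longrightarrow\ c(u)=\textit{True}\text{ and }g(u)=a. \tag{1}$$
Let $x$ be $K$-consistent and $x'\in\mathbb A^s(x)$. Choose at most $s$ masks $J$ that hide the patches. For $|T|\le K-s$,
$$f(x'\odot(J\cup T))=f(x\odot(J\cup T))=f(x).$$
So (1) applies to $x'$ with $a=f(x)$. For a $(K-s)$-consistent input, take $J=\emptyset$.

(c) Suppose $z'\in\mathbb A_I(z)$ is certified with label $b$. By (1), $\emptyset$ exposes $b$ at $z'$, and hence so does $m(I)$. This last condition depends only on $z'\odot m(I)=z\odot m(I)$. Thus $I\in E_b(z)$. Every forgeable placement therefore belongs to some $E_b(z)$ with $b\ne g(z)$, while $E_{g(z)}(z)$ is a largest family.

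(d) If $I\in E_a(z)$, taking $T=m(I)$ gives a mutant of order at most $s+t$ with label $a$. Hence $a=f(z)$. It follows that $g(z)=f(z)$ and that the excess is zero. ∎

### A.2 Separated Families of Sets

Let $\Omega$ be the set of $t$-subsets of $[N]=\{1,\dots,N\}$. Give it the uniform measure $\nu$ and the metric $\operatorname{dist}(S,S')=|S\setminus S'|$.

**Lemma 2 (Compression).** *Let $A,B\subseteq\Omega$ be at distance at least $d\ge1$. There are $A^*,B^*\subseteq\Omega$, of the same respective sizes, such that for all $S\in A^*$ and $S'\in B^*$,*
$$\max_\ell\big(|S\cap[\ell]|-|S'\cap[\ell]|\big)\ge d .$$

*Proof.* Put $\mathcal F=A$ and $\mathcal G=\{[N]\setminus S':S'\in B\}$. Then $|F\cap G|\ge d$ for all $F\in\mathcal F$ and $G\in\mathcal G$.

For $i<j$, *shift* both families. In every member containing $j$ but not $i$, replace $j$ by $i$, unless the result is already in that family. This preserves the sizes of the families.

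It also preserves the intersection condition. If both members of a pair moved, or neither did, their intersection size is unchanged. Suppose $F$ moved from $F_0$ and $G$ did not move. Then $|F\cap G|\ge|F_0\cap G|$ unless $j\in G$ and $i\notin G$. In that case $G-j+i$ was already in $\mathcal G$, and
$$|F\cap G|=|F_0\cap(G-j+i)|\ge d.$$
The remaining case is symmetric.

Every nontrivial shift decreases the sum of all elements of all members. We may therefore assume that both families are unchanged by all shifts. For a pair $(F,G)$, put
$$h(\ell)=|F\cap[\ell]|+|G\cap[\ell]|-\ell .$$

Suppose some pair has $h\le d-1$ everywhere. Choose such a pair with $|F\cap G|$ smallest, and let $j=\max(F\cap G)$. If $[j]\subseteq F\cup G$, then $h(j)=|F\cap G|\ge d$. So there is a largest $i<j$ outside $F\cup G$.

The function $h$ is nondecreasing on $[i,j]$ and increases at $j$. Hence $h(\ell)\le d-2$ for $i\le\ell<j$. Replacing $F$ by $F-j+i\in\mathcal F$ raises $h$ by one exactly on this range. The new pair still has $h\le d-1$ and has a smaller intersection, a contradiction.

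Take $A^*=\mathcal F$, and let $B^*$ consist of the complements of the members of $\mathcal G$. ∎

**Lemma 3 (Two families).**

(a) *If $A,B\subseteq\Omega$ are at distance at least $d\ge1$, then*
$$\nu(A)\nu(B)\le\binom{2t}{t+d}\Big/\binom{2t}{t}+\frac{t^2}N .$$

(b) *Let $t\ge2$, $N\ge t^4$, and let $r>2C\ln t$ be an integer. Put $\eta=2/t^2$ and $\rho=2(r-2C\ln t)/\sqrt t$. For every $A\subseteq\Omega$, the set of points at distance less than $r$ from $A$ has measure at least*
$$\psi_\rho\big(\max\{\nu(A)-\eta,0\}\big)-\eta .$$

*Proof.* (a) Apply Lemma 2, and draw $S,S'$ independently from $\nu$. They intersect with probability at most $t^2/N$.

Condition on their being disjoint. Read their union in increasing order, stepping up at elements of $S$ and down at elements of $S'$. The resulting path is uniform among the $\binom{2t}{t}$ paths with $t$ steps of each kind. If $S\in A^*$ and $S'\in B^*$, the path reaches height $d$. Reflection after the first visit shows that exactly $\binom{2t}{t+d}$ paths do so.

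(b) Let $B$ be the set of points at distance at least $r$ from $A$. We may assume that $A$ and $B$ are nonempty. Obtain $A^*,B^*$ from Lemma 2 with $d=r$.

For $\ell\in[N]$, define
$$v_\ell=N^{-1/2}\big(\mathbf 1_{[\ell]}-\tfrac\ell N\mathbf 1_{[N]}\big)\in\mathbb R^N .$$
Then $\|v_\ell\|\le1/2$. For a standard Gaussian vector $\xi$, the sequence $(\langle v_\ell,\xi\rangle)_\ell$ has the law of $(\mathcal B(\ell/N))_\ell$, since their covariances agree.

Let $\widehat A$ be the closed set of all $\xi\in\mathbb R^N$ for which some $S\in A^*$ satisfies
$$\Big|\,|S\cap[\ell]|-\frac{t\ell}N-\sqrt t\,\langle v_\ell,\xi\rangle\Big|\le C\ln t\qquad\text{for all }\ell .$$
Define $\widehat B$ from $B^*$ in the same way.

In the coupling (F1), the numbers $\lceil NU_k\rceil$ are distinct except with probability at most $t^2/N\le t^{-2}$. When distinct, they form a uniform member of $\Omega$. Hence $\widehat A$ and $\widehat B$ have Gaussian measures at least $\nu(A)-\eta$ and $\nu(B)-\eta$.

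For $\xi\in\widehat A$ and $\xi'\in\widehat B$, Lemma 2 gives an $\ell$ with
$$\sqrt t\,\langle v_\ell,\xi-\xi'\rangle\ge r-2C\ln t.$$
Thus $\|\xi-\xi'\|\ge\rho$. By (F2),
$$\nu(B)-\eta\le1-\psi_\rho\big(\max\{\nu(A)-\eta,0\}\big),$$
which is the claim. ∎

**Lemma 4 (Many families).** *Let $t\ge20$, $N\ge t^4$ and $\kappa=(d-4C\ln t)/\sqrt t\ge\sqrt{\pi/2}$. Any families in $\Omega$ at mutual distance at least $d$ have excess at most $\Phi(-\kappa)+10/t$.*

*Proof.* While two families each have measure less than $1/t$, merge them. This lowers the excess by at most $2/t$ in total and leaves at most $t+1$ families. Call these $A_1,A_2,\dots$, with $A_1$ the largest. Put
$$u_a=\max\{\nu(A_a)-\eta,0\},\qquad u=u_1,\qquad v=\sum_{a\ge2}u_a,\qquad \varepsilon=4/t .$$
Since $(t+1)\eta\le\varepsilon$, the original excess is at most $v+\varepsilon+2/t$. It suffices to prove $v\le q+\varepsilon$, where $q=\Phi(-\kappa)$.

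Take $r=\lceil d/2\rceil$. The sets of points at distance less than $r$ from the different families are disjoint. Lemma 3(b) applies with $\rho\ge\kappa$. Writing $\psi=\psi_\kappa$, we get
$$\sum_a\psi(u_a)\le1+\varepsilon. \tag{2}$$
We have $\psi(0)=0$, $\psi(q)=1/2$, $\psi(y)\ge y$, and
$$\psi'(\Phi(y))=e^{-\kappa y-\kappa^2/2}.$$
In particular, $\psi$ is increasing and concave, hence subadditive.

*Case 1: $u\ge q$.* By (2) and subadditivity, $\psi(v)\le1/2+\varepsilon\le0.7$. Also
$$\psi(\Phi(-\kappa/2))=\Phi(\kappa/2)>0.7,$$
so $v<\Phi(-\kappa/2)$. Below that point $\psi'\ge1$. If $v>q$, it follows that $v-q\le\psi(v)-\psi(q)\le\varepsilon$.

*Case 2: $u<q$.* If $u=0$, then $v=0$. Otherwise concavity gives $\psi(u_a)\ge u_a\psi(u)/u$ for every $a$. By (2),
$$v\le\frac{u\,(1-\psi(u))}{\psi(u)}+\varepsilon .$$
Write $u=\Phi(-\kappa-y)$ with $y>0$. The fraction equals
$$F(y)=\frac{\Phi(-\kappa-y)\,\Phi(y)}{\Phi(-y)},$$
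and $F(0)=q$. By (F3), for $y\ge0$,
$$(\ln F)'(y)=\lambda(-y)-\big(\lambda(y+\kappa)-\lambda(y)\big)\le\sqrt{2/\pi}-\frac{2\kappa}\pi\le0 .$$
Hence $F(y)\le q$, as required. ∎

### A.3 Proof of Theorem 1

Fix $f$ and $z$. Let $N$ be a multiple of $|\mathbb P|$, and let $\sigma:[N]\to\mathbb P$ have fibers of equal size.

Membership in $E_a(z)$ does not depend on the order of the regions. We may therefore define $A_a\subseteq\Omega$ as the family of sets whose $t$ images under $\sigma$, counted with multiplicity, form a placement in $E_a(z)$. Comparing sampling with and without replacement gives
$$|\nu(A_a)-\mu(E_a(z))|\le t^2/N .$$

For $S\in A_a$ and $S'\in A_b$ with $a\ne b$, Lemma 1(a) gives $|S\cup S'|\ge t+d$. So the families $A_a$ are at mutual distance at least $d$.

Balance them into two groups of measures $\alpha_1\ge\alpha_2$. Their excess is at most $2\alpha_2\le2\sqrt{\alpha_1\alpha_2}$, which Lemma 3(a) bounds. Under the additional hypotheses, Lemma 4 bounds the excess as well. Let $N\to\infty$ and apply Lemma 1(c) to obtain both soundness claims.

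Finally, for $d\le t$, the inequality $\frac{1-y}{1+y}\le e^{-2y}$ on $[0,1)$ gives
$$\frac{\binom{2t}{t+d}}{\binom{2t}{t}}=\prod_{i=1}^d\frac{t-i+1}{t+i}\le\prod_{i=1}^d e^{-2(2i-1)/(2t+1)}=e^{-2d^2/(2t+1)} .$$
For $d>t$ the ratio is zero. ∎

### A.4 Proof of Theorem 2

*Choice of the graph.* Put $b=\lceil\delta n/2\rceil$. We need an edge between every two disjoint sets of $b$ vertices. Include each non-loop edge independently with probability
$$q=\min\Big\{1,\ \frac{8\ln(2e/\delta)}{\delta n}\Big\}.$$
If $q=1$, the requirement holds. Otherwise it fails with probability at most
$$\binom nb^2e^{-qb^2}\le e^{-2b\ln(2e/\delta)}<\frac12 .$$
By Markov's inequality, there are more than $qn^2$ non-loop edges with probability less than $1/2$. So a suitable graph exists with $O(n\delta^{-1}\log(1/\delta))$ edges, including loops.

*Cost.* The defender makes at most $2n$ evaluations per edge, and $O(n^2)$ further evaluations.

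*Completeness.* Let $x$ be $4$-consistent, and let the mask $j$ hide the patch of $x'$. For every edge $e$ and mask $k$, the mutant $x'\odot(e\cup\{j,k\})$ has label $f(x)$. Thus $\mathrm{Rec}(x'\odot e)=f(x)$. Also $f(x'\odot\{i,j\})=f(x)$ for every $i$. Hence all masks vouch for $f(x)$.

*Soundness.* Because of the loops, each mask vouches for at most one label. Whether $i$ vouches for $a$ at $u$ depends only on $u\odot\{i\}$. So if a patch in region $P$ turns $z$ into an input certified with label $a$, then $m(P)$ vouches for $a$ at $z$.

Group the masks by the label for which they vouch at $z$. Since the masks are equally loaded, the forgeable fraction is at most the excess of these families under the uniform measure on $\mathbb M$. No edge joins two different families. After balancing, the lighter group therefore has at most $b-1<\delta n/2$ masks. The excess is less than $\delta$.

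*Consistent samples.* If $z$ is $2$-consistent, the second condition in the definition of vouching permits only the label $f(z)$. Hence $g(z)=f(z)$ and no placement is forgeable. ∎

### A.5 Proof of Theorem 3

The *anchor* of a region is its top-left pixel. Its column is uniform on $[W]$. Call two pixels *far* if their columns differ by at least $\omega$. No mask hides two far pixels.

Let $L$ and $R$ be the first and last $\lfloor(W-\omega)/2\rfloor$ columns of $[W]$. Every pixel in $L$ is far from every pixel in $R$. Since $\gamma<1$, we can fix two collections $J_0,J_1$ of $s$ regions each whose $2s$ anchors are pairwise far.

Call a placement *spread* if its anchors lie in $L\cup R$, are pairwise far, and are far from the $2s$ fixed anchors. Define two families.

- If $d\ge1$, let $A$ consist of the spread placements with at least $(t+d)/2$ anchors in $L$. Define $B$ likewise using $R$.
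- If $d\le0$, let both $A$ and $B$ consist of all spread placements.

To bound their measures, prescribe a side for each anchor and choose the anchors successively. At each step the number of admissible columns is at least
$$\Big\lfloor\frac{W-\omega}2\Big\rfloor-(2s+t-1)(2\omega-1)\ \ge\ \frac W2-2(2s+t)\omega\ =\ \frac{(1-\gamma)W}2 .$$
Summing over the allowed sequences of sides shows that $\mu(A)$ and $\mu(B)$ are both at least the bound in the theorem.

Let $z$ be the image with all pixels equal to $1$.

- For $I\in A$, obtain $x'_I$ from $z$ by setting the anchors of $I$ to $2$. Obtain $x_I$ by also setting the anchors of $J_0$ to $2$.
- For $I'\in B$, obtain $y'_{I'}$ from $z$ by setting the anchors of $I'$ to $3$. Obtain $y_{I'}$ by also setting the anchors of $J_1$ to $3$.

The images $x_I$ and $y_{I'}$ differ at every anchor of $I$, $I'$, $J_0$ and $J_1$. At least $K+1=2s+t+d$ of these anchors are pairwise far. For $d\ge1$, take the fixed anchors, the left anchors of $I$, and the right anchors of $I'$. For $d\le0$, take the fixed anchors and those of $I$.

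Any $K$ masks leave one of these anchors visible in $x_I$. Its value is nonzero and differs from the value in $y_{I'}$. So no mutant of $x_I$ of order at most $K$ is a mutant of $y_{I'}$.

Define $f=0$ on all mutants of order at most $K$ of the images $x_I$, and $f=1$ elsewhere. Every $x_I$ is $K$-consistent with label $0$, and every $y_{I'}$ is $K$-consistent with label $1$.

We have $x'_I\in\mathbb A^s(x_I)$ and $y'_{I'}\in\mathbb A^s(y_{I'})$. By completeness, these inputs are certified with labels $0$ and $1$, respectively. They also lie in $\mathbb A_I(z)$ and $\mathbb A_{I'}(z)$. If $g(z)\ne0$, every placement in $A$ is forgeable at $z$. If $g(z)=0$, every placement in $B$ is. ∎

### A.6 Proof of Corollary 1

The width assumption gives $\gamma\le1/(2t^2)$, so $(1-\gamma)^t\ge1-1/(2t)$. A $K$-complete defender is also $(K+1)$-complete, so excluding one value of $K$ excludes all smaller values.

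(a) For large $t$, apply the second bound of Theorem 1 with
$$d=\Big\lceil\sqrt t\,\Phi^{-1}(1-\delta+10/t)+4C\ln t\Big\rceil=\sqrt t\,\Phi^{-1}(1-\delta)+O(\log t).$$
Here $\kappa\ge\Phi^{-1}(0.9)>\sqrt{\pi/2}$, and $\Phi(-\kappa)+10/t\le\delta$.

Conversely, by the Berry–Esseen theorem, the bound in Theorem 3 is at least $\Phi(-d/\sqrt t)-O(t^{-1/2})$. This exceeds $\delta$ for $d=\lfloor\sqrt t\,\Phi^{-1}(1-\delta)-C_\delta\rfloor$, where $C_\delta$ is a sufficiently large constant.

(b) For $d/t$ in a fixed small neighborhood of $\theta$, Stirling's formula shows that the first bound of Theorem 1 and the bound of Theorem 3 both equal
$$2^{-t\left(1-H\left(\frac{1+d/t}2\right)\right)+O(\log t)} .$$
The function $y\mapsto1-H(\frac{1+y}2)$ has positive derivative at $\theta$. Both bounds therefore cross $2^{-\beta t}$ at $d=\theta t+O(\log t)$.

(c) At $d=t$, Theorem 3 requires $\delta\ge2^{-t-1}$. At $d=t+1$, Theorem 1 gives $0$-soundness. ∎

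### A.7 Proof of Theorem 4

Suppose the defender makes at most $Q$ queries on each input. Identify $\{1,2\}^n$ with the images in which each cell is constantly $1$ or constantly $2$.

Run the defender on $u\in\{1,2\}^n$ with the constant classifier $f_0\equiv0$. By completeness, it certifies the label $0$. Say that $u$ *touches* an ordered triple $(i,j,k)$ of distinct cells if some query in this run differs from $u$ in at most seven cells, including $i,j,k$. Each $u$ touches at most $7\cdot6\cdot5\,Q=210Q$ triples. Let $D(u,i,j)$ be the number of $k$ for which $u$ touches $(i,j,k)$.

*A random instance.* Put $b=\lfloor\delta n\rfloor+1$. Choose a uniform $z\in\{1,2\}^n$, a uniform cell $j$, and a uniform set $B$ of $b$ other cells.

For $k\in B$, obtain $y'_k$ from $z$ by setting cell $k$ to $3$. Obtain $y_k$ by also setting cell $j$ to $3$. Let $f=1$ on the mutants of order at most four of the images $y_k$, and $f=0$ elsewhere. Each $y_k$ is $4$-consistent, so each $y'_k$ is certified with label $1$.

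For $i\ne j$, obtain $z^i$ from $z$ by switching cell $i$ between $1$ and $2$. Call $i$ *quiet* if $i\notin B$ and $z^i$ touches no triple $(i,j,k)$ with $k\in B$.

For $i\notin B\cup\{j\}$, a mutant of $y_k$ of order at most four differs from $z^i$ in cells $i,j,k$ and in at most four others. So, for quiet $i$, the run on $z^i$ with $f$ is identical to the run with $f_0$. It certifies the label $0$.

Consequently, either all $b>\delta n$ cells of $B$ or all quiet cells are forgeable at $z$. Soundness forces every instance to have at most $\delta n$ quiet cells.

*Counting quiet cells.* Put
$$\tau=\frac{\ln(1/\delta)}{16\delta}.$$
The assumptions on $\delta$ give $2\le\tau\le n/16$ and $b\le2\delta n\le n/2$. Suppose that $Q\le\tau n(n-1)/840$.

Choose $i$ uniformly among the cells other than $j$. The image $z^i$ is uniform and independent of $(i,j)$. Hence
$$\mathbb E\,D(z^i,i,j)\le\frac{210Q}{n(n-1)}\le\frac\tau4 .$$
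With probability at least $1/2$, we therefore have $D(z^i,i,j)+1\le\tau$.

Given such $z^i,i,j$, the set $B$ is still uniform. It avoids $i$ and the $D(z^i,i,j)$ touched cells with probability at least
$$\Big(1-\frac{2\tau}n\Big)^b\ge e^{-4\tau b/n}\ge e^{-8\tau\delta}=\sqrt\delta .$$
The expected number of quiet cells is thus at least $(n-1)\sqrt\delta/2$. Since $\delta\le0.01$, this exceeds $\delta n$, a contradiction. Therefore
$$Q>\frac{\tau n(n-1)}{840}=\Omega\big(n^2\delta^{-1}\log(1/\delta)\big).\qquad∎$$
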